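# BREAKDOWN OF TWO DESCENT METHODS FOR THE p-LAPLACIAN ENERGY OF A TWO-PHASE MATERIAL WITH p > 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casado-Díaz, Conca, and Vásquez-Varas proposed a feasible directions method and an alternating minimization method to maximize the $p$-Laplacian energy of a two-phase material. Both combine an $H_0^1$ descent direction with Armijo's rule. For $p>2$, their convergence is known only in finite dimension. We prove that this restriction cannot be lifted. In a ball, with smooth radial data, the undiscretized methods are well-defined. Nevertheless, for every $p>2$, all Armijo parameters, and the load $f=1$, there are $C^\infty$ initial states from which they converge to a nonoptimal limit. Under an explicit condition on the parameters, the failure occurs for polynomial data and persists under small radial perturbations. In finite dimension, we improve the error bound after $i$ iterations from $\gamma_p^4/i$ to $\gamma_p^2/i$, where $\gamma_p$ is an inverse inequality constant. For linear elements on a cube, the new bound is optimal in the worst case over bounded data.

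**Key words.** optimal design, two-phase material, $p$-Laplacian operator, Armijo's rule, counterexample, lower bound

**AMS subject classifications.** 49M05, 49J20, 65K10

## 1. Introduction.

This work concerns the range of validity of two numerical methods in optimal design. Two materials governed by the $p$-Laplacian are to be arranged in a bounded open set $\Omega\subset\mathbb R^N$, $N\ge2$, so that the energy is as large as possible. Only a volume $\kappa\in(0,|\Omega|)$ of the better one is available. After relaxation ([8], and [13] for $p=2$), the problem reads

$$\min\Big\{\mathcal F(\theta,u):\ \theta\in L^\infty(\Omega;[0,1]),\ \int_\Omega\theta\,dx\le\kappa,\ u\in W_0^{1,p}(\Omega)\Big\},\tag{1.1}$$

$$\mathcal F(\theta,u)=\frac1p\int_\Omega K(\theta)|\nabla u|^pdx-\langle f,u\rangle,\qquad K(\theta)=(1+c\theta)^{1-p}.$$

Here $c>0$ measures the contrast, $f\in W^{-1,p'}(\Omega)$, and $\mathcal F$ is convex.

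For $p=2$, alternating minimization is known to converge ([2], [14]). For general $p$, Casado-Díaz, Conca, and Vásquez-Varas [9] introduced two methods which need one Poisson solve per iteration and choose the step by Armijo's rule [3]. For $p>2$, they work in a finite-dimensional space and bound the error by $C\gamma_p^4/i$, where $\gamma_p$ blows up under mesh refinement. Their reason for discretizing is that the descent direction need not belong to $W_0^{1,p}(\Omega)$. This leaves two questions. Do the undiscretized methods converge when the data are so regular that every iterate is defined? What is the true dependence on $\gamma_p$?

Our main result is a negative answer to the first question, already for the test problem of [9], that is, a ball with $f=1$. For all Armijo parameters, suitable smooth initial states make the iterates converge to a limit as close as we wish to any prescribed radial function. For a range of parameters we also give explicit polynomial examples, stable under radial perturbations. One of them has a positive load and the initial state zero. For the second question, we show that the worst-case error over bounded data is of order $\gamma_p^2/i$.

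The failure comes from a thin shell in which the gradient is large and changes sign at every iteration. The shell carries little energy, but it determines the step. The oscillation is unstable, so a thinner shell with a larger gradient takes over. This repeats indefinitely, and the steps become summable.

Descent methods for the $p$-Laplacian were studied in [12], and a mesh-dependent preasymptotic regime for steepest descent was observed numerically in [5]. The mesh-independent rates of [11] concern higher-order equations, for which the norm of the preconditioner controls the $p$-Laplacian term. The Hilbert space theory of backtracking (see [6]) assumes a uniform continuity of the gradient which fails here. Zigzagging of steepest descent goes back to [1], and period-two orbits for a fixed step are analyzed in [10]. The closest counterexample known to us is that of Asl and Overton [4]. There, zigzagging across a kink makes a line search method stop at a nonoptimal point of a nonsmooth convex function. In the smooth example of [7] for exact line search, the iterates do not converge, but the values still tend to the minimum. In our examples, the functional is of class $C^2$ in $u\in W_0^{1,p}(\Omega)$ and the values stay away from the minimum.

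Section 2 recalls the algorithms and the estimate of [9]. The new results are stated in section 3 and proved in section 4.

## 2. Previous results.

Throughout, $p>2$, $p'=p/(p-1)$, and $k=K(1)$, so that $k\le K\le1$ on $[0,1]$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and use the norm $\|\nabla u\|_p$ on $W_0^{1,p}(\Omega)$.

Given subspaces $\Theta\subset L^\infty(\Omega)$ and $\{0\}\ne V\subset W_0^{1,p}(\Omega)$, let $\mathcal A$ be the set of $\theta\in\Theta$ with $0\le\theta\le1$ and $\int_\Omega\theta\,dx\le\kappa$. Fix $a,b\in(0,1)$ and $(\theta_0,u_0)\in\mathcal A\times V$. Both algorithms of [9] first compute $v_i\in V$ from

$$\int_\Omega\nabla v_i\cdot\nabla\phi\,dx=\langle f,\phi\rangle-\int_\Omega K(\theta_i)|\nabla u_i|^{p-2}\nabla u_i\cdot\nabla\phi\,dx\quad\forall\phi\in V.\tag{2.1}$$

They then set $u_{i+1}=u_i+t_iv_i$, where $t_i$ is the largest $t\in\{1,b,b^2,\dots\}$ such that

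$$\mathcal F(\theta_i,u_i+tv_i)\le\mathcal F(\theta_i,u_i)-at\|\nabla v_i\|_2^2.\tag{2.2}$$

They differ in the update of the design.

**Algorithm 1.** Take $\vartheta_i$ attaining

$$\Gamma_i=\max_{\vartheta\in\mathcal A}\ \frac c{p'}\int_\Omega\frac{|\nabla u_{i+1}|^p}{(1+c\theta_i)^p}(\vartheta-\theta_i)\,dx,\tag{2.3}$$

and set $\theta_{i+1}=\theta_i+s_i(\vartheta_i-\theta_i)$. Here $s_i$ is the largest of $1,b,b^2,\dots$ for which $\mathcal F(\cdot,u_{i+1})$ decreases by at least $as_i\Gamma_i$. If $\Gamma_i=0$, take $s_i=0$.

**Algorithm 2.** Take $\theta_{i+1}$ minimizing $\mathcal F(\cdot,u_{i+1})$ on $\mathcal A$.

Formula (3.14) of [9] is printed with $u_i$. We use $u_{i+1}$, as in formula (3.2) of that paper and in the descent inequality of its proof.

We speak of the *continuous* algorithms when $\Theta=L^\infty(\Omega)$ and $V=W_0^{1,p}(\Omega)$. They are defined as long as (2.1) is solvable. In this case, and for $P_0$–$P_1$ finite elements, the design problems have the explicit solutions ([9, sections 2 and 3])

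$$\vartheta_i=\chi_{\{|\nabla u_{i+1}|>(1+c\theta_i)\mu\}}+\varrho\,\chi_{\{|\nabla u_{i+1}|=(1+c\theta_i)\mu\}}\quad\text{(Algorithm 1)},\tag{2.4}$$

$$\theta_{i+1}=\max\Big\{0,\min\Big\{1,\frac1c\Big(\frac{|\nabla u_{i+1}|}\mu-1\Big)\Big\}\Big\}\quad\text{(Algorithm 2)}.\tag{2.5}$$

The numbers $\mu>0$ and $\varrho\in[0,1]$ are chosen so that the integral equals $\kappa$. If $|\{\nabla u_{i+1}\ne0\}|\le\kappa$, both functions are replaced by the characteristic function of this set. We always use these solutions, which preserve the symmetries of the data.

The error is $e_i=\mathcal F(\theta_i,u_i)-\min_{\mathcal A\times V}\mathcal F$. For $V$ finite-dimensional, we set

$$\gamma_p=\max_{v\in V\setminus\{0\}}\|\nabla v\|_p/\|\nabla v\|_2 .$$

**THEOREM 2.1** ([9, Theorem 3.1]). *If $\Theta$ and $V$ are finite-dimensional, both algorithms satisfy $e_i\le C\gamma_p^4/i$, with $C$ depending on the data and on $a,b$.*

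## 3. Main results.

For radial data in a ball, with $f$ continuous and $u_0$ Lipschitz, the continuous algorithms are defined for every $i$ and all the states are Lipschitz (Lemma 4.2). The first theorem shows that they can stop near any radial function.

**THEOREM 3.1.** *Let $\Omega$ be the unit ball, $p>2$, $a,b\in(0,1)$, and let $f\in C^\infty(\overline\Omega)$ be radial. Let $\theta_0\in\mathcal A$ be radial and equal to one near some sphere $\{|x|=r_0\}$, $0<r_0<1$. For every radial $\bar u\in W_0^{1,p}(\Omega)$ and every $\varepsilon>0$, there is a radial $u_0\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, for which both continuous algorithms satisfy*

$$\sum_{i\ge0}t_i<\varepsilon,\qquad\sup_{i\ge0}\|\nabla(u_i-\bar u)\|_p<\varepsilon,\tag{3.1}$$

*and $u_i$ converges strongly in $W_0^{1,p}(\Omega)$.*

For $f=1$ the minimum in (1.1) is negative. Thus, taking $\bar u=0$ and $\varepsilon$ small, we get $\inf_ie_i>0$ and a limit which is not optimal.

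The initial states in Theorem 3.1 are finely adjusted. No adjustment is needed if there exists $\xi>1$ such that

$$\Big(\frac\xi b-1\Big)^p<1-\frac{pa\xi}b,\qquad\max_{0\le z\le1}z(1-\xi z^{p-2})<\xi-1.\tag{3.2}$$

*Remark 3.1.* For every $p>2$, condition (3.2) holds if $a$ is small and $b$ is close to one: take $\xi<2$ close to $2$ and $b>\xi/2$. For $2<p\le4$, it holds whenever $a\le0.1$ and $b\ge0.8$, with $\xi=1.36$. It never holds for $b\le1/2$.

**THEOREM 3.2.** *Let $\Omega$ be the unit ball, $p>2$, and assume (3.2). There exist $C$, $n_*$, and $\lambda\in(0,1)$, depending only on $a,b,c,p,\kappa,N$, with the following property. Let $n\ge n_*$ and $M=n^{1/(2p-2)}$. Let $\theta_0\in\mathcal A$ be constant, and let $f_0\in C^0(\overline\Omega)$ and $\varphi\in C^2(\overline\Omega)$ be radial, with*

$$|f_0-1|\le\frac12,\qquad|\nabla\varphi|+|D^2\varphi|\le\frac1{16N},\qquad\varphi=0\ \text{ on }\partial\Omega.$$

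*Consider either of the following choices:*

1. $f=f_0$ *and* $u_0=\frac Mn(1-|x|^n)+\varphi$;
2. $f=f_0+nM|x|^{n-2}$ *and* $u_0=0$.

*Then both continuous algorithms satisfy*

$$t_i\le CM^{2-p}\lambda^i,\qquad\|\nabla u_i\|_\infty^{p-2}\ge\frac{M^{p-2}}{C\lambda^i},\qquad e_i\ge\frac1C\qquad\forall i\ge1.\tag{3.3}$$

*Moreover, $u_i$ converges in $H_0^1(\Omega)$ to a function which is not the state of any solution of (1.1).*

For $f_0=1$, $\varphi=0$, and $n$ even, all these data are polynomials.

*Remark 3.2.* The proofs of both theorems remain valid with $K\equiv1$. Hence they also apply to the method for the one-phase $p$-Laplacian in [9, Remark 3.6].

*Remark 3.3.* Even for fixed polynomial data as in Theorem 3.2, no error bound tending to zero can be independent of the finite-dimensional spaces. Indeed, let $\Theta$ and $V$ be spanned by the components of a solution of (1.1) and by the functions occurring in the first $i$ continuous iterations. These iterations are then a run of the algorithm in $\Theta\times V$, and $e_i\ge1/C$.

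The next result shows that the line search is responsible for the breakdown.

**PROPOSITION 3.1.** *Let $\Omega$ be the unit ball, $p>2$, and let the data be radial, with $f$ continuous and $u_0$ Lipschitz. Put*

$$H=\max\big\{\|\nabla u_0\|_\infty,\ (1+c)(\|f\|_\infty/N)^{1/(p-1)}\big\}.$$

*If only the steps with $(p-1)tH^{p-2}\le1$ are tried in (2.2), then both continuous algorithms satisfy $e_i\le C/i$, with $C$ depending on the data and on $a,b$.*

We conclude with the finite-dimensional case. For $\Omega=(-1,1)^N$ and $1/(2h)\in\mathbb N$, divide $(0,1)^N$ into cubes of side $h$. Split each cube into the $N!$ Kuhn simplices around its diagonal parallel to $(1,\dots,1)$, and reflect across the coordinate hyperplanes. Let $\Theta_h$ and $V_h$ be the $P_0$ and the conforming $P_1$ spaces on this mesh. By the inverse inequality and the example of a nodal basis function, $\gamma_p^2$ is then of exact order $h^{-N(p-2)/p}$.

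**THEOREM 3.3.** *Let $p>2$ and $a,b\in(0,1)$.*

1. *If $\Theta$ and $V$ are finite-dimensional and $\|f\|_{W^{-1,p'}(\Omega)}+\|\nabla u_0\|_p\le A$, then both algorithms satisfy*
$$e_i\le C\gamma_p^2/i\qquad\forall i\ge1,\tag{3.4}$$
*where $C$ depends only on $A,a,b,c,p,\kappa,|\Omega|$.*
2. *Let $\Omega=(-1,1)^N$. There exist $A,C,h_0>0$, depending only on $a,b,c,p,\kappa,N$, with the following property. For every $h\le h_0$ as above and every $i\ge1$, there are data $f,\theta_0,u_0$ with $\|f\|_{W^{-1,p'}(\Omega)}+\|\nabla u_0\|_p\le A$ for which both algorithms in $\Theta_h\times V_h$ give*
$$e_i\ge C^{-1}\min\{1,\gamma_p^2/i\}.\tag{3.5}$$

*Remark 3.4.* The data in (3.5) depend on $h$ and $i$, whereas those in Theorems 3.1 and 3.2 are fixed. We do not decide what happens for the particular pair $f=1$, $u_0=0$, nor whether the breakdown is stable under nonradial perturbations.

## 4. Proofs of the main results.

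We write $X\asymp Y$ for $X/C\le Y\le CX$. For vectors or scalars $y,z$, let

$$B(y,z)=\tfrac1p|y+z|^p-\tfrac1p|y|^p-|y|^{p-2}y\cdot z.$$

Since $p>2$, we have the standard inequalities

$$|z|^p/C\le B(y,z)\le C(|y|+|z|)^{p-2}|z|^2.\tag{4.1}$$

The function $\Phi(x)=B(1,-x)/x$ is continuous and strictly increasing for $x>0$, and $\Phi(2)=1$. For a scalar $g\ne0$ and $K,\tau,\varrho>0$, homogeneity gives

$$w=-\varrho K|g|^{p-2}g\quad\Longrightarrow\quad\frac K\tau B(g,\tau w)=\frac{w^2}\varrho\,\Phi\big(\varrho K\tau|g|^{p-2}\big).\tag{4.2}$$

Define

$$W_i=\|\nabla v_i\|_2^2,\qquad R_i(\tau)=\frac1\tau\int_\Omega K(\theta_i)B(\nabla u_i,\tau\nabla v_i)\,dx.$$

The function $R_i$ is nondecreasing by convexity. By (2.1), a step $\tau$ satisfies (2.2) if and only if

$$R_i(\tau)\le(1-a)W_i.\tag{4.3}$$

**LEMMA 4.1.** *Assume $\|f\|_{W^{-1,p'}(\Omega)}+\|\nabla u_0\|_p\le A$. There exist $C$ and $L$, depending only on $A,a,b,c,p,\kappa$, such that $\|\nabla u_i\|_p\le C$ and*

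$$\mathcal F(\theta_i,u_{i+1})-\mathcal F(\theta_{i+1},u_{i+1})\ge\Gamma_i^2/C.\tag{4.4}$$

*Moreover, the functions (2.4) and (2.5) equal one wherever $|\nabla u_{i+1}|>L$.*

*Proof.* The energy does not increase, and $\mathcal F(\theta,u)\ge\frac kp\|\nabla u\|_p^p-A\|\nabla u\|_p$. This bounds $u_i$ and $\Gamma_i$. By Taylor's formula,

$$\mathcal F(\theta_i+s(\vartheta_i-\theta_i),u_{i+1})\le\mathcal F(\theta_i,u_{i+1})-s\Gamma_i+Cs^2\qquad(0\le s\le1).$$

Thus $s_i\ge\Gamma_i/C$, which proves (4.4) for Algorithm 1. Exact minimization decreases the energy at least as much.

If (2.4) or (2.5) has integral $\kappa$, then $|\{|\nabla u_{i+1}|\ge\mu\}|\ge\kappa$, so $\kappa\mu^p\le C$. Both functions equal one where $|\nabla u_{i+1}|>(1+c)\mu$. The remaining case is immediate. ∎

We now reduce the algorithms to a scalar recursion. Let $d(x)=|x|$ in the ball and $d(x)=\max_j|x_j|$ in the cube, so that $|\nabla d|=1$ a.e. The image of Lebesgue measure under $d$ is $dm=N|\Omega|r^{N-1}dr$. For bounded $g$ on $[0,1]$, put

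$$U[g](x)=\int_{d(x)}^1g(r)\,dr.$$

We identify functions of $d(x)$ with functions of $r$, and consider loads $f=-\Delta U[\psi]$. In the ball, every continuous radial load has this form, with

$$\psi(r)=r^{1-N}\int_0^rf(s)s^{N-1}ds,\qquad\|\psi\|_{C^1([0,1])}\le C\|f\|_\infty.$$

**LEMMA 4.2.** *Let $f=-\Delta U[\psi]$ and $u_0=U[g_0]$, with $\psi,g_0$ bounded, and let $\theta_0$ be a function of $d$. Then the continuous algorithms are defined for every $i$, and $\theta_i$ is a function of $d$. Moreover, $u_i=U[g_i]$ and $v_i=U[w_i]$, where the bounded functions $g_i,w_i$ satisfy*

$$w_i=\psi-K(\theta_i)|g_i|^{p-2}g_i,\qquad g_{i+1}=g_i+t_iw_i,\tag{4.5}$$

$$W_i=\int w_i^2\,dm,\qquad R_i(\tau)=\frac1\tau\int K(\theta_i)B(g_i,\tau w_i)\,dm.$$

*In the cube, the same holds for the algorithms in $\Theta_h\times V_h$, provided $\psi,g_0,\theta_0$ are constant on each interval $(jh,(j+1)h)$.*

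*Proof.* Since $\nabla U[g]=-g(d)\nabla d$ and $|\nabla d|=1$, the right-hand side of (2.1) is $\int_\Omega\nabla U[w_i]\cdot\nabla\phi\,dx$. Formulas (2.4) and (2.5) preserve the dependence on $d$. On each simplex of the mesh of the cube, $d$ is affine with values in some $[jh,(j+1)h]$. Hence $U[w_i]\in V_h$ in the discrete case. ∎

***Proof of Theorem 3.1.*** By density, we may assume $\bar u=U[\bar g]$ with $\bar g\in C_c^\infty(0,1)$. Since $\Phi(2/b)>1$, we can fix $\nu\in(0,1)$ with

$$\nu<1-a<\nu\,\Phi(2/b).\tag{4.6}$$

For a large integer $n$ and $j\ge0$, set

$$\tau_j=b^{(n+j)^2},\qquad M_j=\Big(\frac2{k\tau_j}\Big)^{\frac1{p-2}},\qquad n_j=\sum_{l=1}^j(n+l)^3,\qquad S_j=\frac n{(1-\nu)^j}.$$

Let $Z_0=S_0$ and $Z_j=\nu S_j$ for $j\ge1$, so that $S_j=Z_0+\dots+Z_j$. Put $\epsilon_j=Z_j/(kM_j^{p-1})^2$.

For $j\ge1$, we call the indices $n_{j-1}\le i<n_j$ *stage $j$*. We shall construct $g_0$ so that $t_i=\tau_j$ throughout stage $j$. The symbols $o$ and $O$ refer to $n\to\infty$ and are uniform in all indices and in $r$. From the definitions,

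$$\sum_{l>j}(n+l)^3\tau_l=o(\tau_j),\qquad\epsilon_{j+1}=o(\epsilon_j),\qquad\sum_{j\ge0}\epsilon_jM_j^p=\frac1{2k}\sum_{j\ge0}Z_j\tau_j=o(1).\tag{4.7}$$

Let $G(z)=z(2|z|^{p-2}-1)$ for real $z$. If $t_i=\tau_l$ and $\theta_i(r)=1$, then (4.5) becomes, for $y_i=(-1)^ig_i$,

$$y_{i+1}=M_l\,G(y_i/M_l)-(-1)^i\tau_l\psi.\tag{4.8}$$

*Step 1: Backward orbits.* Extend $G$ from $(0,\infty)$ holomorphically as $2z^{p-1}-z$. On $[1,\infty)$ we have $G'\ge2p-3>p-1$. Hence, for a small $\eta>0$, $\operatorname{Re}G'\ge p-1$ on the convex set

$$\Sigma=\{z\in\mathbb C:\operatorname{dist}(z,[1,\infty))<\eta\}.$$

It follows that $G$ multiplies distances in $\Sigma$ by at least $p-1$. As $G([1,\infty))=[1,\infty)$, we get $G(\Sigma)\supset\Sigma$. So $G^{-1}:\Sigma\to\Sigma$ is holomorphic, fixes $1$, preserves $[1,\infty)$, and has Lipschitz constant $q=1/(p-1)<1$.

Fix $A>\sup|\psi|$. For $j\ge0$ and complex $|\zeta|<A$, define $Y_i^j(\zeta)$, $0\le i\le n_j$, by $Y^j_{n_j}=M_j$ and

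$$Y_i^j=M_l\,G^{-1}\Big(\frac{Y_{i+1}^j+(-1)^i\tau_l\zeta}{M_l}\Big)\qquad\text{for $i$ in stage }l\le j.$$

Take $n$ so large that

$$q(1+A\tau_1)\le1,\qquad1+A\tau_1<\eta M_1,\qquad q^{(n+l)^3}M_{l+1}\le1\quad\forall l\ge1.$$

Backward induction gives $\operatorname{dist}(Y_i^j,[M_l,\infty))\le1$ in stage $l$. In particular, the functions $Y_i^j$ are well-defined and holomorphic. The contraction property also gives

$$|Y_i^j-M_l|\le1+q^{n_l-i}|Y_{n_l}^j-M_l|\qquad(n_{l-1}\le i\le n_l).$$

Descending from $l=j$, we find $|Y^j_{n_{l-1}}-M_l|\le2$ for $1\le l\le j$. Therefore, for $j\ge1$,

$$|Y_i^j-M_j|\le1\quad(n_{j-1}\le i\le n_j),\qquad|Y_0^j-Y_0^{j-1}|\le q^{n_{j-1}}M_j,\tag{4.9}$$

and, for real $\zeta$,

$$M_l-1\le Y_i^j\le2M_{l+1}\qquad(n_{l-1}\le i\le n_l,\ 1\le l\le j).\tag{4.10}$$

For real $\zeta$, monotonicity also gives $Y_i^{j-1}\le Y_i^j$ when $i\le n_{j-1}$. From now on, these functions are evaluated at $\zeta=\psi(r)$.

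*Step 2: The initial state.* Take intervals $I_j\subset J_j$ centered at $r_0$, with $m(I_j)=\epsilon_j$ and $m(J_j)=(1+1/n)\epsilon_j$. For large $n$, we have $J_{j+1}\subset I_j$ and $\theta_0=1$ on $J_0$. Choose $\phi_j\in C_c^\infty(J_j;[0,1])$ equal to one on $I_j$, with $\|\phi_j\|_{C^s}\le C_s(n/\epsilon_j)^s$ for every $s\in\mathbb N$. Define

$$g_0=\bar g+\phi_0(M_0-\bar g)+\sum_{j\ge1}\phi_j\,(Y_0^j-Y_0^{j-1}).$$

By (4.9) and Cauchy's estimates, the $j$th term has $C^s$ norm at most $C_s(n/\epsilon_j)^sq^{n_{j-1}}M_j$. For fixed $n$, the numbers $\log(1/\epsilon_j)$ and $\log M_j$ grow like $j^2$, while $n_{j-1}$ grows like $j^4$. Thus $g_0\in C_c^\infty(0,1)$, and $u_0=U[g_0]$ is smooth.

Put $P_j=I_j\setminus J_{j+1}$ and $T_j=J_j\setminus I_j$. Then

$$g_0=Y_0^j\ \text{ on }P_j,\qquad Y_0^{j-1}\le g_0\le Y_0^j\ \text{ on }T_j\ (j\ge1),\qquad|g_0|\le M_0\ \text{ on }T_0.$$

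By (4.7), $g_0$ is bounded in $L^p(m)$, so the constant $L$ of Lemma 4.1 is independent of $n$. We may assume $L\ge\sup|\bar g|$.

*Step 3: The iterates.* The statements in this step hold up to any index before which all the steps have had the prescribed values.

While $|g_i(r)|\le3M_l$, we have $|w_i(r)|\le CM_l^{p-1}$, whatever $\theta_i(r)$ is. By (4.7), the steps with $i\ge n_l$ add up to $o(M_l^{2-p})$. Hence

$$|g_{n_l}(r)|\le2M_l\quad\Longrightarrow\quad g_i(r)=g_{n_l}(r)+o(M_l)\quad\text{for }i\ge n_l.\tag{4.11}$$

In the same way, once $|g_i(r)|\le L$, the later values differ from $g_i(r)$ by $o(1)$. In particular, $g_i=\bar g+o(1)$ outside $J_0$. At a point of $J_0$ where $|g_i|$ has always exceeded $L$, Lemma 4.1 gives $\theta_i=1$, so (4.8) applies.

Consequently, on $P_l$ we have $\theta_i=1$ for all $i$, and

$$y_i=Y_i^l\quad(i\le n_l),\qquad|g_i|=M_l(1+o(1))\quad(i\ge n_l).\tag{4.12}$$

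Consider now $T_l$, $l\ge1$, and let $\beta=2^{-1/(p-2)}$. The function $G$ vanishes at $\beta$, increases on $[\beta,\infty)$, and satisfies $\max_{[-\beta,\beta]}|G|<\beta$. By monotonicity and (4.10),

$$Y_i^{l-1}\le y_i\le Y_i^l\quad\text{on }T_l\qquad(i\le n_{l-1}).\tag{4.13}$$

During stage $l$, the recursion (4.8) maps $[-\beta M_l,\beta M_l]$ into itself and $[\beta M_l,Y_i^l]$ into $[-A\tau_l,Y_{i+1}^l]$. Thus $|g_i|\le2M_l$ on $T_l$ up to $i=n_l$. This bound also holds at points where $|g_i|$ has fallen below $L$. With (4.11), we obtain for all $l\ge0$ and all $i$

$$|g_i|\le3M_l\quad\text{on }P_l\cup T_l.\tag{4.14}$$

*Step 4: The line search.* Let $i$ belong to stage $j$, assume that the earlier steps are the prescribed ones, and let $\tau\in\{\tau_j,\tau_j/b\}$. Using (4.1) and (4.2), we compute the contributions to $W_i$ and $R_i(\tau)$.

- The complement of $J_0$ contributes $O(1)=o(S_j)$ to both.
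- By (4.14), each $T_l$ with $l\le j$ contributes $O(Z_l/n)$ to both.
- By (4.12), each $P_l$ with $l<j$ contributes $Z_l(1+o(1))$ to $W_i$ and $O(\tau_jM_l^{p-2}Z_l)=o(Z_l)$ to $R_i(\tau)$.
- By (4.9) and (4.12), $P_j$ contributes $Z_j(1+o(1))$ to $W_i$ and $Z_j(\Phi(2\tau/\tau_j)+o(1))$ to $R_i(\tau)$.
- On $J_{j+1}$, both $|g_i|$ and $|g_i+\tau_jw_i|$ are at most $2M_{j+1}$, by (4.10), (4.12), and (4.13). The contributions to $W_i$ and $R_i(\tau)$ are therefore $O(\epsilon_{j+1}M_{j+1}^2/\tau_j^2)$ and $O(\epsilon_{j+1}M_{j+1}^p/\tau_j)$. Both are $O(Z_{j+1}\tau_{j+1}/\tau_j)=o(S_j)$.

Adding these terms gives

$$\frac{W_i}{S_j}=1+o(1),\qquad\frac{R_i(\tau_j)}{S_j}=\nu+o(1),\qquad\frac{R_i(\tau_j/b)}{S_j}=\nu\,\Phi(2/b)+o(1).$$

By (4.3) and (4.6), for $n$ large independently of $i$, the step $\tau_j$ is accepted and all larger trial steps are rejected. This proves by induction that the steps are the prescribed ones.

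Now (3.1) follows from (4.7), (4.14), and the estimate outside $J_0$. For $r\ne r_0$, the sequence $w_i(r)$ is bounded, so $g_i(r)$ converges. By (4.7) and (4.14), dominated convergence applies in $L^p(m)$. ∎

***Proof of Theorem 3.2.*** Constants are independent of $n$ and of the iteration index. The symbol $o$ refers to $n\to\infty$, uniformly in that index and in $r$.

*Step 1: A common form for the data.* Let $I=[1/4,1/2]$. In both cases, $1/(8N)\le\psi\le1/2$ on $I$ for large $n$. In case 1, we have

$$\begin{gathered}g_0=\alpha Mr^{n-1}+O(1),\qquad\psi=\alpha'Mr^{n-1}+O(1)\qquad\text{in }C^1([0,1]),\\ \psi-|g_0|^{p-1}\ge1/C\ \text{ on }I,\qquad\theta_0\text{ is constant on }\{|g_0|>L\},\end{gathered}\tag{4.15}$$

with $1/C\le\alpha\le1$ and $0\le\alpha'\le1$. Since $M^p=o(n)$, the functions $g_0$ and $\psi$ are bounded in $L^p(m)$ in both cases. Hence the constant $L$ of Lemma 4.1 does not depend on $n$.

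In case 2, we have $w_0=\psi$, $W_0\ge1/C$, and $R_0(\tau)\le C\tau^{p-1}$. Thus $t_0\ge1/C$, and the pair formed by $g_1=t_0\psi$ and $\theta_1$ satisfies (4.15). After shifting the index, we may assume (4.15) in both cases.

The first inequality in (3.2) says that $\Phi(\xi/b)<1-a$. Choose $\eta\in(0,1/2)$ and $a'\in(a,1)$ with

$$\Phi\big((1+\eta)\xi/b\big)\le(1-\eta)(1-a').\tag{4.16}$$

Choose $\beta\in(0,1)$ so close to one that $(p-1)\beta^{p-2}>1$ and that the second inequality in (3.2) holds with $\xi_0=\xi\beta^{p-2}>1$ in place of $\xi$. Fix $\Lambda$ with $1<\Lambda<(p-1)\beta^{p-2}$, and let $\lambda=\Lambda^{-(p-2)/(2p-2)}$. Finally, set

$$\omega=L_1(1+|\psi|)^{1/(p-1)},$$

where the constant $L_1\ge L$ is so large that $|\psi|\le\eta k\omega^{p-1}$. Note that $\int\omega^{2p-2}dm\le C$. We use the notation

$$M_l=|g_l(1)|,\qquad x_l=K(\theta_l(1))\,t_lM_l^{p-2},\qquad z_l=\frac{|g_l|}{M_l},\qquad\tilde z_l=\frac{\max\{|g_l|,\omega\}}{M_l},\qquad E_l=\{z_l\ge\beta\}.$$

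We argue by induction on $i\ge0$, assuming

$$x_l\ge\xi,\qquad M_l\ge M^{2/p},\qquad t_l\le M^{-2(p-2)/p}\lambda^l\qquad\text{for }l<i.\tag{4.17}$$

*Step 2: The shape of the iterates.* Let $l<i$. Since $1/(p-1)<2/p$, we have $t_l\omega^{p-2}=o(1)$ and

$$\omega=o(M_l),\qquad|\psi|+|\psi'|/n=o(M_l^{p-1}).\tag{4.18}$$

For fixed $r$, the map $g\mapsto g+t_l(\psi-K(\theta_l)|g|^{p-2}g)$ is increasing on $[-\omega,\omega]$ and moves both endpoints inward. So the sets $\{|g_l|>\omega\}$ decrease with $l$. By (4.15) and Lemma 4.1, $\theta_l$ is constant on $\{|g_l|>\omega\}$ for every $l\le i$.

Therefore (4.5) gives, for $l<i$,

$$M_{l+1}=(x_l-1)M_l(1+o(1)),\qquad z_{l+1}=\frac{z_l\,|x_lz_l^{p-2}-1|}{x_l-1}+o(1).\tag{4.19}$$

(Where $|g_l|\le\omega$, both sides of the second formula are $o(1)$.) It follows that (4.18) also holds for $l=i$; for $i=0$ this comes from (4.15).

By the choice of $\xi_0$, we have $z|xz^{p-2}-1|\le x-1$ for $0\le z\le1$ and $x\ge\xi_0$. Applying this to $z_l/\zeta$ and $x_l\zeta^{p-2}$, we obtain the first conclusion in

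$$z_l(r)\le\zeta\le1,\quad x_l\zeta^{p-2}\ge\xi_0\quad\Longrightarrow\quad\begin{cases}z_{l+1}(r)\le\zeta^{p-1}+o(1),\\ \tilde z_{l+1}(r)\le C\zeta^{p-2}\tilde z_l(r).\end{cases}\tag{4.20}$$

For the second one, observe that $\max\{|g_l|,\omega\}$ is multiplied by at most $3x_l\zeta^{p-2}$, while $M_{l+1}\ge x_lM_l/C$.

We claim that, for $l\le i$, the sets $E_l$ are nested intervals with right endpoint $1$, on which $g_l$ is $C^1$ and $z_l$ increases from $\beta$ to $1$, with $z_l'\ge n\Lambda^l/C$. For $l=0$, this follows from (4.15), which also gives $z_0'\asymp n$ on $E_0$. Assume it for some $l<i$. By (4.20) with $\zeta=\beta$, we have $z_{l+1}<\beta$ wherever $z_l\le\beta$. On $E_l$, differentiating (4.5) and using (4.18), we get

$$z_{l+1}'=\frac{M_l}{M_{l+1}}\big((p-1)x_lz_l^{p-2}-1\big)\big(1+o(\Lambda^{-l})\big)z_l'.\tag{4.21}$$

By (4.19) and the choice of $\Lambda$, the factor multiplying $z_l'$ lies between $\Lambda$ and $C$. This proves the claim. In particular, $z_l\le1$ everywhere.

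For $r\in E_l$ and $j\le l$, integration gives $1-z_j(r)\le\Lambda^{j-l}$. Comparing (4.21) at $r$ and at $1$, we deduce

$$\Big|\log\frac{z_l'(r)}{z_l'(1)}\Big|\le C+C\sum_{j<l}\big(\Lambda^{j-l}+\Lambda^{-j}\big)\le C.$$

Hence the numbers $\epsilon_l=1/z_l'(1)$ satisfy, up to the index $i$,

$$m(E_l)\asymp\epsilon_l,\qquad\epsilon_0\asymp1/n,\qquad\epsilon_l/C\le\epsilon_{l+1}\le\epsilon_l/\Lambda.\tag{4.22}$$

*Step 3: A lower bound for the step.* Let $l\le i$. On $I$ we have $|g_l|\le\omega\le C$, and the earlier steps add up to $o(1)$. Thus (4.15) gives

$$w_l\ge\psi-|g_l|^{p-1}\ge1/C\quad\text{on }I.\tag{4.23}$$

Moreover, $|w_l|\asymp|g_l|^{p-1}$ where $|g_l|>\omega$, and $|w_l|\le C\omega^{p-1}$ elsewhere. Consequently,

$$1/C\le W_l\asymp\epsilon_lM_l^{2p-2}Q_l,\qquad\text{where }\ Q_l=\frac1{\epsilon_l}\int\tilde z_l^{\,2p-2}dm.\tag{4.24}$$

Fix $\zeta\in(0,1]$ independent of $n$, and define $\tau$ by $K(\theta_l(1))\,\tau\,(\zeta M_l)^{p-2}=\xi/b$. For large $n$, we have $\tau<1$. The integrand of $R_l(\tau)$ is

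- $o(w_l^2)$ where $|g_l|\le\omega$, by (4.1) and (4.18);
- at most $(1-a')w_l^2$ where $\omega<|g_l|\le\zeta M_l$, by (4.2) and (4.16);
- at most $C_\zeta M_l^{2p-2}$ where $z_l>\zeta$.

If the last region contributes at most $(a'-a)W_l$, then $\tau$ satisfies (4.3), and so $t_l\ge b\tau$. By (4.24), after enlarging $C_\zeta$, we have proved

$$C_\zeta\,m(\{z_l>\zeta\})\le\epsilon_lQ_l\quad\Longrightarrow\quad x_l\zeta^{p-2}\ge\xi.\tag{4.25}$$

Taking $\zeta=1$, we get $x_i\ge\xi$.

*Step 4: The numbers $Q_l$ are bounded.* By (4.15) and $M^{2p-2}=n$, we have $Q_0\le C$. By (4.22) and (4.20) with $\zeta=1$, there is $C_1\ge1$ such that $Q_{l+1}\le C_1Q_l$ for $l<i$. We claim that there are constants $J\in\mathbb N$ and $Q_*\ge Q_0$ such that

$$l+J\le i,\quad Q_l,\dots,Q_{l+J-1}\ge Q_*\quad\Longrightarrow\quad Q_{l+J}\le Q_l.\tag{4.26}$$

Put $\zeta_j=\beta^{(p/2)^j}$. Given $J$, we first show that $z_{l+j}\le\zeta_j$ outside $E_l$ for $0\le j\le J$, if $Q_*$ and $n$ are large in terms of $J$. This is true for $j=0$. If it holds for some $j<J$, then (4.22) gives

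$$m(\{z_{l+j}>\zeta_j\})\le m(E_l)\le C^J\epsilon_{l+j}.$$

So (4.25) applies and yields $x_{l+j}\zeta_j^{p-2}\ge\xi$. By (4.20) and $p/2<p-1$, we get $z_{l+j+1}\le\zeta_j^{p-1}+o(1)\le\zeta_{j+1}$ outside $E_l$.

We now use the second conclusion of (4.20) outside $E_l$, and $\tilde z_{l+J}\le1$ on $E_l$. This gives

$$Q_{l+J}\le C^J\Big(1+Q_l\prod_{j<J}\big(C\zeta_j^{p-2}\big)^{2p-2}\Big),$$

with $C$ independent of $J$. Since $\zeta_j$ decays doubly exponentially, we can fix $J$ so that the coefficient of $Q_l$ is at most $1/2$. Requiring also $Q_*\ge2C^J$ proves (4.26).

It follows by induction that $Q_l\le C_1^JQ_*$ for all $l\le i$. Indeed, this is clear for $l<J$. For $l\ge J$, either one of the preceding $J$ values is below $Q_*$, or $Q_l\le Q_{l-J}$.

*Step 5: Conclusion.* By (4.24) and Step 4, $1/C\le W_i\le C\epsilon_iM_i^{2p-2}$. With (4.22), this gives

$$M_i\ge C^{-1}M\Lambda^{i/(2p-2)}.$$

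On the other hand, (4.3) and the lower bound in (4.1), used on $E_i$, give

$$x_i^{p-1}\epsilon_iM_i^{2p-2}\le CR_i(t_i)\le CW_i.$$

Hence $x_i\le C$ and $t_i\le CM^{2-p}\lambda^i$. For $n$ large, independently of $i$, these bounds and $x_i\ge\xi$ imply (4.17) for $l=i$. This closes the induction and proves the first two estimates in (3.3).

By (4.23), for a small fixed $\delta>0$,

$$e_i\ge\mathcal F(\theta_i,u_i)-\mathcal F(\theta_i,u_i+\delta U[\chi_I])\ge\delta\int_Iw_i\,dm-C\delta^2\ge1/C.$$

Since $a\sum_it_iW_i\le e_0$, we also have

$$\sum_i\|\nabla(u_{i+1}-u_i)\|_2\le\Big(\sum_it_i\Big)^{1/2}\Big(\sum_it_iW_i\Big)^{1/2}<\infty.$$

Thus $u_i$ converges in $H_0^1(\Omega)$ to some $U[g_\infty]\in W_0^{1,p}(\Omega)$, and $\psi-|g_\infty|^{p-1}\ge1/C$ on $I$. For every $\theta\in\mathcal A$, radial or not, the derivative of $\mathcal F(\theta,\cdot)$ at $U[g_\infty]$ in the direction $U[\chi_I]$ is therefore negative. So the limit is not an optimal state. ∎

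***Proof of Theorem 3.3.*** *Part 1.* We follow the scheme of [9], but keep the $H_0^1$ norm of $v_i$ throughout. Hölder's inequality gives $\gamma_p\ge|\Omega|^{1/p-1/2}$. Testing (2.1) with $v_i$, we get $W_i\le C\|\nabla v_i\|_p\le C\gamma_pW_i^{1/2}$, and so $\|\nabla v_i\|_p\le C\gamma_p^2$. For $\tau\le\gamma_p^{-2}$, estimate (4.1) then gives

$$R_i(\tau)\le C\tau\|\nabla v_i\|_p^2\le C\tau\gamma_p^2W_i.$$

Hence $t_i\ge1/(C\gamma_p^2)$.

Let $(\theta^*,u^*)$ be a minimizer on $\mathcal A\times V$. By coercivity, $\|\nabla u^*\|_p\le C$. By convexity,

$$\begin{aligned}e_i&\le\int_\Omega\nabla v_i\cdot\nabla(u^*-u_i)\,dx+\frac c{p'}\int_\Omega\frac{|\nabla u_i|^p}{(1+c\theta_i)^p}(\theta^*-\theta_i)\,dx\\&\le CW_i^{1/2}+\Gamma_i+C\big\||\nabla u_{i+1}|^p-|\nabla u_i|^p\big\|_1.\end{aligned}\tag{4.27}$$

The last term is at most $Ct_i\gamma_pW_i^{1/2}$. By (2.2) and (4.4), $e_i-e_{i+1}\ge at_iW_i+\Gamma_i^2/C$. Using $1/(C\gamma_p^2)\le t_i\le1$, we conclude that

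$$e_i^2\le C\gamma_p^2(e_i-e_{i+1}).$$

Thus $1/e_{i+1}-1/e_i\ge1/(C\gamma_p^2)$ as long as $e_{i+1}>0$, which proves (3.4).

*Part 2.* We take $\psi,g_0,\theta_0$ constant on each of $(0,h)$, $(h,1/2)$, and $(1/2,1)$. Both algorithms preserve this structure. The data depend on a parameter $\delta\in(0,1]$, and $o(1)$ refers to $h\to0$, uniformly in $\delta$. Let $t<1$ be a power of $b$ with $t\asymp h^{N(p-2)/p}\asymp\gamma_p^{-2}$. Fix $\nu>0$ such that

$$b(1-a)<\frac{\nu^2}{1+\nu^2}<1-a.\tag{4.28}$$

We first define the data on $(0,h)$. Put $m_0=|\Omega|h^N$ and $\omega=\nu\delta m_0^{-1/2}$, and define $g_*>0$ by $(p-1)kg_*^{p-2}=2/t$. Then $g_*\asymp h^{-N/p}$ and $t\omega=o(g_*)$. By the intermediate value theorem, there are $0<g_-\le g_*\le g_+$ with

$$g_+-g_-=t\omega,\qquad k\big(g_+^{p-1}-g_-^{p-1}\big)=2\omega.$$

On $(0,h)$, set $\theta_0=1$, $g_0=g_+$, and $\psi=k(g_+^{p-1}+g_-^{p-1})/2$. A step of length $t$ exchanges $g_+$ and $g_-$. At either value, and for $\tau\le t/b$, this interval contributes

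$$\nu^2\delta^2\ \text{ to }W_l,\qquad\frac\tau t\,\nu^2\delta^2(1+o(1))\ \text{ to }R_l(\tau).\tag{4.29}$$

On $I=(h,1)$, let $\phi$ be constant on $(h,1/2)$ and on $(1/2,1)$, with $\int_I\phi\,dm=0$ and $\int_I\phi^2dm=1$. Set

$$\theta_0=\bar\theta:=\frac{\kappa-m_0}{m(I)},\qquad g_0=1+c\bar\theta,\qquad\psi=1+\delta\phi\qquad\text{on }I.$$

Since $m_0g_*^p\le C$, the function $g_0$ is bounded in $L^p(m)$ and $\psi$ is bounded in $L^{p'}(m)$. This gives the constant $A$. As $\bar\theta\to\kappa/|\Omega|$, there is a fixed $\eta_0>0$ with $2\eta_0\le\bar\theta\le1-2\eta_0$ for small $h$.

On $I$, let $\rho_l=g_l/(1+c\theta_l)$ and

$$D_l=\int_I(1+c\theta_l)B(1,\rho_l-1)\,dm.$$

We claim that there are constants $C_2,C_3,\eta>0$ with the following property for small $h$. As long as $lt\delta\le\eta$, the first $l$ steps equal $t$, and

$$\theta_l=1\text{ on }(0,h),\qquad\int\theta_l\,dm=\kappa,\qquad D_l\le C_2t\delta^2,\qquad|g_l-g_0|\le C_3lt\delta\ \text{ on }I.\tag{4.30}$$

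This holds for $l=0$. Assume it for $l$. For $\eta$ and $h$ small, $\rho_l$ lies in a fixed compact subset of $(0,\infty)$, so $D_l\asymp\int_I(\rho_l-1)^2dm$. On $I$, it follows that

$$\rho_l=1+o(\delta),\qquad\eta_0\le\theta_l\le1-\eta_0,\qquad w_l=1-\rho_l^{p-1}+\delta\phi=\delta\phi+o(\delta).$$

Thus $I$ contributes $\delta^2(1+o(1))$ to $W_l$ and $O(t\delta^2)$ to $R_l(\tau)$ for $\tau\le t/b$. By (4.3), (4.28), and (4.29), we get $t_l=t$. The last bound in (4.30) propagates with any fixed $C_3\ge1+\sup|\phi|$. The first two assertions propagate by Lemma 4.1 and the positivity of $g_{l+1}$.

To estimate $D_{l+1}$, note that $\int_I(1+c\theta_l)\,dm$ is fixed. Hence the part of the energy corresponding to $I$ is

$$\text{constant}+D_l-\delta\int_I\phi\,g_l\,dm.\tag{4.31}$$

Put $\tilde\rho=g_{l+1}/(1+c\theta_l)=\rho_l+O(t\delta)$ and $\Delta=\int_I\phi\,\tilde\rho^{\,p-1}dm$. By Taylor's formula, the update of the state changes $D_l$ by

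$$t\int_I(\rho_l^{p-1}-1)w_l\,dm+O(t^2\delta^2)\le-\frac tCD_l+t\delta|\Delta|+Ct^2\delta^2.$$

In (2.3), we may add to $\theta_l$ a small fixed multiple of $\pm\phi\chi_I$. Since $\tilde\rho$ takes only two values, both close to one, this gives

$$\Gamma_l\ge\frac1C\Big|\int_I\phi\,\tilde\rho^{\,p}dm\Big|\ge\frac{|\Delta|}C.$$

By (4.4) and (4.31), the update of the design then lowers $D$ by at least $\Delta^2/C$. Young's inequality yields

$$D_{l+1}\le(1-t/C)D_l+Ct^2\delta^2,$$

where $C$ does not depend on $C_2$ once $h$ is small. Taking $C_2=C^2$ proves (4.30).

Finally, compare the $i$th iterate with the pair obtained by replacing $\theta_i$ and $g_i$ on $I$ with $\tilde\theta=\bar\theta+\eta_1\phi$ and $1+c\tilde\theta$. This pair is admissible for a small fixed $\eta_1>0$. If $it\delta\le\eta$, then (4.30) and (4.31) give

$$e_i\ge c\eta_1\delta-\delta\int_I\phi\,(g_i-g_0)\,dm\ge\delta(c\eta_1-C\eta).$$

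We reduce $\eta$ so that $C\eta\le c\eta_1/2$ and choose $\delta=\min\{1,\eta/(it)\}$. Since $t\asymp\gamma_p^{-2}$, this proves (3.5). ∎

***Proof of Proposition 3.1.*** We have $|g_0|\le H$ and $|\psi|\le kH^{p-1}$. For the allowed steps, the map in (4.5) is increasing on $[-H,H]$ and does not move the endpoints outward. Hence $|g_i|\le H$ and $|w_i|\le C$ for every $i$. By (4.1), $R_i(\tau)\le C\tau W_i$ for $\tau\le1$, so $t_i\ge1/C$. The last term in (4.27) is now at most $CW_i^{1/2}$. The proof of (3.4) therefore applies with $\gamma_p$ replaced by one. ∎
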